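# Negative Weights in the Local Kaplan–Meier Estimator: A Tail Index Below One and Its Consequences for Censored Regression Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial weights reduce the bias of the conditional Kaplan–Meier estimator, but some of them are negative. We ask what this costs when the response is unbounded. For independent bounded weights of both signs, with positive mean and a regular density, and under proportional hazards, the rescaled last step of the product-limit curve has a limit law with an exact Pareto tail. Its index $\kappa$ solves an eigenvalue equation and is always less than one. This index governs local polynomial quantile regression with inverse censoring weights. We treat $p\ge2$ covariates, uniform kernels with a common bandwidth $h$ and a nondegenerate equivalent kernel, and smooth bounded hazards that are asymptotically proportional. The uniform error then acquires a term $(nh^p)^{-\gamma}h^{-p/\kappa}$, where $\gamma$ is the uncensored proportion in the tail. The exponent is exact when this term dominates and tends to zero, and consistency fails when it grows polynomially. In particular, the local quadratic estimator with $h=n^{-1/(6+p)}$ is not uniformly consistent for $p\ge6$, however light the censoring. We give two applications: averages of inverse weights, and the strong law for Kaplan–Meier integrals.

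*Key words:* Censored data; Kesten exponent; Local polynomial; Product-limit estimator; Quantile regression; Signed weights.

## 1 Introduction

Inverse probability weighting turns censored quantile regression into weighted quantile regression (Bang and Tsiatis, 2002). When censoring depends on covariates, the weights are usually taken from the estimator of Beran (1981). With several covariates, its bias can be too large for semiparametric applications. Kong, Linton and Xia (2011) therefore built it from local polynomial weights, and obtained a uniform rate and a Bahadur representation for the resulting regression quantiles. They noted, as did Spierdijk (2008), that such weights can be negative, and regarded this as a minor matter.

Their theory assumes that the censoring variable has an atom at a finite endpoint, a device meant to keep risk sets large. The inverse weights then have mean one only if the response is bounded by that endpoint. For an unbounded response, such as an exponential lifetime, the weights must reach into the tail, where a signed risk set can nearly cancel. This paper asks whether negative weights remain harmless there.

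The standard theory of Beran's estimator works on intervals where the probability of being at risk is bounded below; see Dabrowska (1989), González-Manteiga and Cadarso-Suárez (1994) and Du and Akritas (2002). The associated integrals were studied under truncation by Lopez (2011) and Ausset, Clémençon and Portier (2022). Instability of inverse weights in the right tail is well recognized (Zhou, 2006; De Backer, El Ghouch and Van Keilegom, 2019). Ma and Wang (2020) analyzed heavy tails caused by small *true* probabilities. On the whole line, the ordinary Kaplan–Meier estimator behaves well: its ratio to the true survival function exceeds $y$ with probability at most $1/y$ (Gill, 1980), and its integrals converge almost surely for every integrable function (Stute and Wang, 1993). We know of no corresponding theory for signed weights.

We show that signed weights produce a different kind of tail. Read downward from the largest observation, the weighted risk set is a random walk. One passage close to zero gives the product a Cauchy-type tail. The walk can return to zero repeatedly, and the returns lower the tail index to a number $\kappa<1$. Power tails defined by a spectral radius equation go back to Kesten (1973) and Goldie (1991), and the competition between returning and escaping is familiar from pinning models (Giacomin, 2007). We borrow both ideas.

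Under the smoothness, tail and kernel conditions of Section 3, we use $\kappa$ to find the consistency threshold of the estimator of Kong, Linton and Xia for an unbounded response, and its exact error exponent when the tail dominates. Discarding the few weights computed from very small risk sets removes the effect. Because $\kappa<1$, even the sample average of the inverse weights can diverge. For independent signed weights under proportional hazards, the Stute–Wang theorem fails, and the critical moment condition becomes $L(\log L)^{1/\kappa-1}$.

## 2 The model and estimation method

Let $(Y_i^*,C_i,X_i)$, $i\le n$, be iid with $X_i\in\mathbb R^p$. We observe $X_i$, $Y_i=\min(Y_i^*,C_i)$ and $d_i=I\{Y_i^*\le C_i\}$. Write $S=1-F$, $G$ and $H$ for the conditional survival functions of $Y_i^*$, $C_i$ and $Y_i$. The object of interest is the conditional $\tau$th quantile $Q(x)$ of $Y_i^*$, where $0<\tau<1$.

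Fix a degree $k$ and a bandwidth $h$, and put $N=nh^p$. Let $|\cdot|$ be the sup norm and $z(u)$ the vector of monomials of degree at most $k$, with the constant first. Define
$$\mathcal W(x)=\{j:|X_j-x|\le h\},\qquad n_x=\#\mathcal W(x),\qquad U_j(x)=(X_j-x)/h.$$
The local polynomial weights are $B_j(x)=P_x(U_j(x))/n_x$ for $j\in\mathcal W(x)$, where
$$P_x(u)=e_1^\top\Big\{n_x^{-1}\sum_{j\in\mathcal W(x)}z(U_j(x))z(U_j(x))^\top\Big\}^{-1}z(u).$$
The local Kaplan–Meier estimator and the inverse weights are
$$\hat G(t|x)=\prod_{j\in\mathcal W(x):\,Y_j\le t,\ d_j=0}\Big\{1-\frac{B_j(x)}{\sum_{l\in\mathcal W(x)}B_l(x)I\{Y_l\ge Y_j\}}\Big\},\qquad \omega_i=\frac{d_i}{\hat G(Y_i-|X_i)}.$$
With $\rho_\tau(s)=s(\tau-I\{s<0\})$, the estimator at $X_j$ minimizes
$$L_j(\mathbf c)=\frac1N\sum_{i\in\mathcal W(X_j),\,i\ne j}\omega_i\,\rho_\tau\{Y_i-\mathbf c^\top z(U_i(X_j))\}.\tag{1}$$
Its target is the vector $\mathbf c(X_j)$ of Taylor coefficients of $u\mapsto Q(X_j+hu)$. This is the estimator of Kong, Linton and Xia (2011), with the uniform kernel and the same degree and bandwidth in both stages.

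For a closed cube $D$, let $\Delta_n$ be the supremum of $|\hat{\mathbf c}-\mathbf c(X_j)|$ over $X_j\in D$ and over all minimizers $\hat{\mathbf c}$ of $L_j$. Set $\Delta_n=\infty$ if some $L_j$ is undefined or has no minimizer.

We also consider a *stopped* estimator. It sets $\omega_i=0$ when at most $(\log n)^2$ members of $\mathcal W(X_i)$ have $Y_l\ge Y_i$. Its error is denoted by $\tilde\Delta_n$.

## 3 Notations and Assumptions

Let $\mathcal F$ be the class of densities that have bounded support, belong to $L^q$ for all $q<\infty$, have positive mean, and give positive mass to $(-\infty,0)$. Take $f\in\mathcal F$, supported in $[-b,b]$, and $\gamma\in(0,1)$. Let $W_j\sim f$ and $d_j\sim\text{Bernoulli}(\gamma)$ be independent. Under $\mathrm P_r$, put
$$R_j=r+W_1+\dots+W_j,\qquad \Pi_{j,\ell}=\prod_{i=j+1}^{\ell}\Big(\frac{R_i}{R_{i-1}}\Big)^{1-d_i}.$$
When observations are listed in decreasing order, $R_j$ represents the weighted risk set and $\Pi_{j,\ell}$ a stretch of $1/\hat G$.

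Choose $\beta>0$ with $\varrho=Ee^{-\beta W_1}<1$. Let $T_\theta$ be the integral operator on $L^2(\mathbb R)$ with kernel
$$T_\theta(r,r')=f(r'-r)e^{-\beta(r'-r)}\Big\{\gamma\Big|\frac r{r'}\Big|^{\theta/2}+(1-\gamma)\Big|\frac{r'}r\Big|^{\theta/2}\Big\}.\tag{2}$$
We write $\operatorname{spr}$ for the spectral radius.

Let $U$ be uniform on $[-1,1]^p$. The equivalent kernel is $P_0(u)=e_1^\top\{Ez(U)z(U)^\top\}^{-1}z(u)$. Let $D'$ be a closed cube containing $D$ in its interior. For the regression problem we assume:

[A1] The density of $X_i$ is continuous and positive on $D'$.

[A2] $Y_i^*$ and $C_i$ are nonnegative and conditionally independent given $X_i$. On $[0,\infty)\times D'$, their hazards $\lambda(t|x)$ and $\mu(t|x)$ are bounded above and away from zero, are Lipschitz in $t$, and have bounded $x$-derivatives up to order $k+1$. Also $Q\in C^{k+1}(D')$.

[A3] $\lambda(t|x)/\{\lambda(t|x)+\mu(t|x)\}\to\gamma(x)$ as $t\to\infty$, uniformly on $D'$.

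[A4] $p\ge2$, $k\ge2$, and all critical points of $P_0$ in $[-1,1]^p$ are nondegenerate.

[A5] $h=n^{-a}$ with $0<a<1/p$.

For the results without covariates we assume instead:

[B] $(Y_i^*,C_i,W_i)$ are iid with independent components. The weights have a density $f\in\mathcal F$ with mean one. The function $H$ is continuous, and $S=H^\gamma$ with $0<\gamma<1$.

Under [B], write
$$\hat S_n(t)=1-\hat F_n(t)=\prod_{Y_j\le t,\ d_j=1}\Big\{1-\frac{W_j}{\sum_lW_lI\{Y_l\ge Y_j\}}\Big\}.$$

**Remark** [A2] and [A3] cover exponential responses and censoring times whose rates vary smoothly with $x$. They imply that $\gamma(\cdot)$ is continuous with values in $(0,1)$. [A4] holds for $k=2,3$ and every $p\ge2$, since then $P_0(u)=1+5p/4-(15/4)\sum_lu_l^2$. Under [A4], the density $f_0$ of $P_0(U)$ belongs to $\mathcal F$ (Lemma 6.3). Under [B], the indicators $d_i$ are Bernoulli$(\gamma)$ and independent of the $Y_i$.

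## 4 Tail index and convergence rate

We first define the index.

**Lemma 4.1** *For $f\in\mathcal F$ and $0<\gamma<1$, there is a unique $\kappa=\kappa(f,\gamma)\in(0,1)$ with $\operatorname{spr}(T_\kappa)=1$. The spectral radius is below one on $[0,\kappa)$ and above one on $(\kappa,1)$.*

The next result identifies $\kappa$ as a tail index. It also shows that $\kappa$ does not depend on $\beta$.

**Theorem 4.2** *Under [B], $n^\gamma|\hat S_n(\max_iY_i-)|$ converges in distribution to a variable $Z$. For some $c\in(0,\infty)$,*
$$P(Z>y)\sim c\,y^{-\kappa},\qquad y\to\infty.$$

**Remark** Any positive probability of a negative weight thus gives $Z$ an infinite mean. The index can be arbitrarily small: it tends to zero as a fixed weight distribution is shifted towards mean zero. This is proved after Lemma 6.1.

For the regression problem, put $\kappa(x)=\kappa(f_0,\gamma(x))$ and $\gamma_*=\min_D\gamma$. Define
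$$\xi=\sup_{x\in D}\Big\{\frac{ap}{\kappa(x)}-(1-ap)\gamma(x)\Big\},\qquad e_n=h^{k+1}+N^{-1/2}+N^{-\gamma_*}.$$
Thus $n^\xi=\sup_{x\in D}N^{-\gamma(x)}h^{-p/\kappa(x)}$.

**Theorem 4.3** *Suppose [A1]–[A5] hold. There is $c>0$ such that, for every $\varepsilon>0$, the following hold with probability tending to one.*

*(i) If $\xi<0$, then $\Delta_n\le n^\varepsilon(h^{k+1}+N^{-1/2}+n^\xi)$.*

*(ii) If $\xi>-\min\{(k+1)a,(1-ap)/2\}$, then $\Delta_n\ge\min(n^{\xi-\varepsilon},\,c\log n)$.*

*(iii) For every value of $\xi$, $\tilde\Delta_n\le n^\varepsilon e_n$.*

The estimator is therefore uniformly consistent if $\xi<0$, and $\Delta_n\to\infty$ in probability if $\xi>0$. When (i) and (ii) both apply, $\log\Delta_n/\log n\to\xi$ in probability.

**Remark** Let $s=k+1$, take the usual bandwidth $h=n^{-1/(2s+p)}$, and let $\gamma$ be constant. Then $n^\xi=h^{2s\gamma-p/\kappa}$. Consistency holds if $2s\gamma\kappa>p$ and fails if $2s\gamma\kappa<p$. The rate $n^{-s/(2s+p)}$ is attained, up to a factor $n^{o(1)}$, if and only if
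$$(2\gamma-1)s\kappa\ge p.$$
Since $\gamma,\kappa<1$, the local quadratic estimator misses this rate for every $p\ge3$, and is not uniformly consistent for any $p\ge6$. The stopped estimator is always consistent, and attains the rate up to $n^{o(1)}$ when $\gamma\ge1/2$. Clipping $\hat G$ to $[0,1]$ is not a substitute for stopping, because it turns a negative inverse weight into an infinite one.

## 5 Applications

### 5.1 Averages of inverse weights

Semiparametric estimators often average local quantities over the design, in the expectation that local errors will cancel. The simplest example is
$$\Theta_n=\frac1n\sum_{X_i\in D}(\omega_i-1).$$
With the true $G$ in place of $\hat G$, it tends to zero by the law of large numbers.

**Theorem 5.1** *Under [A1]–[A5], $\Theta_n\to0$ in probability if $\xi<ap$, and $|\Theta_n|\to\infty$ in probability if $\xi>ap$.*

For constant $\gamma$, divergence occurs when
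$$\frac{\gamma}{\gamma+1/\kappa-1}<ap<1.$$
This range is nonempty precisely because $\kappa<1$. Throughout it, each window contains a positive power of $n$ observations.

### 5.2 The strong law for Kaplan–Meier integrals

For unit weights, integrability of $\varphi$ suffices for the strong law (Stute and Wang, 1993). Signed weights require more.

**Theorem 5.2** *Assume [B]. For $q\ge0$, let $\mathcal L_q$ be the class of functions $\varphi$ with $\int|\varphi|\log^q(2+|\varphi|)\,dF<\infty$.*

*(i) If $q>1/\kappa-1$, then $\int\varphi\,d\hat F_n\to\int\varphi\,dF$ almost surely for every $\varphi\in\mathcal L_q$.*

*(ii) If $q<1/\kappa-1$, some $\varphi\in\mathcal L_q$ has $\limsup_n|\int\varphi\,d\hat F_n|=\infty$ almost surely.*

## 6 Discussion

One number $\kappa<1$ determines how far signed weights can be trusted in the tail. Our results concern unbounded responses, so they do not contradict theory developed under an endpoint atom. The mechanism does not affect methods that evaluate a product-limit estimator only up to a neighbourhood of the quantile, such as those of Leng and Tong (2013) and Kong and Xia (2017).

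We have not settled the boundary cases $\xi=0$, $\xi=ap$ and $q=1/\kappa-1$, and we have no closed form for $\kappa$. The case $p=1$ is excluded because the density of $P_0(U)$ is then not square integrable.

## Appendix

Positive constants $c,C$ may change from line to line. A quotient with zero denominator is taken to be infinite. We use the following facts.

[F1] The spectral radius of a positive operator on $L^2$ lies in its spectrum. If the operator is irreducible and its spectral radius is a pole of the resolvent, then the pole is simple. Its residue is $w\mapsto\langle v,w\rangle u$, with left and right eigenfunctions $v,u>0$ a.e. (Schaefer, 1971, Appendix).

[F2] Let $\mathcal A$ be nondecreasing. Suppose $\int_0^\infty e^{-sx}d\mathcal A(x)$ converges for $\Re s>1$, and its difference from $c/(s-1)$ extends continuously to $\Re s\ge1$. Then $\mathcal A(x)\sim ce^x$ (Wiener–Ikehara; Korevaar, 2004, Chapter III).

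[F3] A martingale started at zero, with jumps bounded by $J$ and predictable variation bounded by $V$, ever exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/2(V+Jx)\}$ (van de Geer, 1995).

[F4] Consider $m$ independent two-valued variables, with gaps at least $g$ and probabilities in $[c,1-c]$. Their sum lies in any given interval of length $g/2$ with probability at most $Cm^{-1/2}$ (Rogozin, 1961).

**Proof of Lemma 4.1.**

*Step 1.* Let $0\le\Re\theta<1$. On $|r|\le L$, the kernel (2) has Hilbert–Schmidt norm at most $C_L\|f\|_2$, because $|r|^{-\Re\theta}$ is locally integrable. On $|r|>L\ge2b$, it differs from the kernel of $T_0$ by at most $CL^{-1}f(r'-r)$.

Hence $T_\theta$ is bounded and $T_\theta-T_0$ is compact. Moreover, $T_\theta$ is analytic on $0<\Re\theta<1$ and norm-continuous in $(f,\gamma)$. Since $\|T_0\|\le\varrho<1$, the analytic Fredholm theorem shows that spectral points of modulus above $\varrho$ are poles of the resolvent.

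*Step 2.* The convolution $f*f$ is continuous. It is positive on some open interval in each half-line. Sums of copies of these two intervals cover $\mathbb R$. So every point has a neighbourhood on which some $f^{*\ell}$ is bounded below. It follows that $T_\theta$ is irreducible for real $\theta$.

*Step 3.* The kernel (2) is log-convex in $\theta$. By Hölder's inequality, so are $\|T_\theta^\ell\|$ and $\operatorname{spr}(T_\theta)$.

Choose $\ell\ge2$ with $f^{*\ell}(0)>0$. Keep only the second term of (2) in the first step, and only the first term in the others. For $r,r'$ in a small interval $E$ around zero, this gives
$$T_\theta^\ell(r,r')\ge c|rr'|^{-\theta/2}\int f(r_1-r)\min(1,|r_1|)f^{*(\ell-1)}(r'-r_1)\,dr_1\ge c|rr'|^{-\theta/2}.$$
Indeed, the integral is continuous in $(r,r')$ and positive at the origin. The constant does not depend on $\theta$. Therefore
$$\operatorname{spr}(T_\theta)^\ell\ge c\int_E|r|^{-\theta}dr\to\infty\quad\text{as }\theta\uparrow1.$$
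The convex function $\log\operatorname{spr}(T_\theta)$ is negative at zero and tends to infinity. It thus has exactly one zero, which it crosses with positive slope. ∎

The condition $\operatorname{spr}(T_\theta)<1$ is open in $\gamma$. Hence $\kappa(x)$ is bounded away from zero on $D$, and $\xi$ is finite.

We now connect $T_\theta$ with the products. Put
$$M_\ell=\prod_{j=1}^\ell\Big|\frac{R_{j-1}}{R_j}\Big|^{d_j-\gamma},\qquad m_\theta(r,r')=\gamma\Big|\frac r{r'}\Big|^{\theta(1-\gamma)}+(1-\gamma)\Big|\frac r{r'}\Big|^{-\theta\gamma}.$$
Then
$$|\Pi_{0,\ell}|=|R_\ell/R_0|^{1-\gamma}M_\ell,\qquad E(M_\ell^\theta\mid W_1,W_2,\dots)=\prod_{j\le\ell}m_\theta(R_{j-1},R_j).\tag{3}$$
For real $\theta$, Jensen's inequality gives $m_\theta\ge1$.

Given the weights, $\log M_\ell$ is a sum of independent centred terms, the $j$th of size $O(1/j)$. Thus $M_\ell\to M_\infty$ almost surely, and the second identity in (3) extends to $\ell=\infty$ and to complex $\theta$.

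Let $K_\theta(r,r')=f(r'-r)m_\theta(r,r')$ and $\pi_\theta(r)=e^{-\beta r}|r|^{\theta(1/2-\gamma)}$. Direct calculation gives
$$K_\theta(r,r')=\pi_\theta(r)T_\theta(r,r')/\pi_\theta(r').\tag{4}$$
Below, neighbourhoods of $f$ consist of densities with a common bounded support that are close to $f$ in $L^q$, for a sufficiently large $q$.

**Lemma 6.1** *Let $0<\theta<\kappa$. Uniformly in a neighbourhood of $(f,\gamma)$,*
$$g_\theta(r):=E_rM_\infty^\theta\le C+Ce^{-\beta r}\big(|r|^{\theta(1-\gamma)}+|r|^{-\theta\gamma}\big).\tag{5}$$
*Moreover, $E_r|\Pi_{j,\ell}|^\theta\le C(\ell+1)$ for $0\le j\le\ell$ and $r$ in a fixed compact subset of $(0,\infty)$. The same bound holds for $r=0$ and $1\le j\le\ell$.*

**Proof.** For large $r$ and $|r'-r|\le b$, we have $m_\theta\le1+C/r^2$. The function $w(r)=1+r^{-1/2}$ satisfies $Ew(r+W_1)\le w(r)-cr^{-3/2}$. So $K_\theta w\le w$ on $[L-b,\infty)$ for a large $L$, uniformly in $\theta\in[0,1]$. Consequently
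$$\psi_\theta(r)=E_r\Big[\prod_{j\ge1}m_\theta(R_{j-1},R_j);\ R_j>L\text{ for all }j\ge1\Big]\le2.$$
The function $\phi_\theta=\psi_\theta I_{(-\infty,L]}/\pi_\theta$ is bounded and supported in $[L-b,L]$. Decompose according to the last visit to $(-\infty,L]$ and use (4):
$$g_\theta=\psi_\theta+\pi_\theta\sum_{j\ge1}T_\theta^j\phi_\theta.\tag{6}$$
The series $\sum_{j\ge0}T_\theta^j$ converges in norm, uniformly near $(f,\gamma)$. Hölder's inequality gives $\|T_\theta(r,\cdot)\|_2\le C(|r|^{\theta/2}+|r|^{-\theta/2})$. Applying the Cauchy–Schwarz inequality to the first factor $T_\theta$ in (6) proves (5).

By (3), the Markov property and $m_\theta\ge1$,
$$E_r|\Pi_{j,\ell}|^\theta\le C(\ell+1)E_r\{|R_j|^{-\theta(1-\gamma)}g_\theta(R_j)\}\le C(\ell+1)E_r\{1+|R_j|^{-\theta}+e^{-\beta R_j}\}.$$
Finally, $E_re^{-\beta R_j}\le1$, and $E_r|R_j|^{-\theta}\le C$ by Hölder's inequality when $j\ge1$. ∎

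**Remark** Let $W=V+\eta$, where $V$ is centred and bounded, with a density in every $L^q$. Then $\kappa\to0$ as $\eta\downarrow0$.

To see this, fix $\theta\in(0,1)$ and a compact interval $I\subset(0,\infty)$. Let $\sigma$ be the first return time to $I$. At $\eta=0$ the walk is recurrent, and $m_\theta>1$ a.e. Hence $E_r[\prod_{j\le\sigma}m_\theta;\sigma<\infty]>1$ on $I$. This expectation is an increasing limit of truncations that are continuous in $(r,\eta)$. It therefore exceeds $1+c$ on $I$ for small $\eta$. Iteration gives $g_\theta=\infty$ on $I$, so $\kappa\le\theta$ by (5).

**Lemma 6.2** *Let $\kappa<\theta<1$ and $r_0>0$. There are $\eta,c,C>0$ such that, uniformly in a neighbourhood of $(f,\gamma,r_0)$,*
$$\mathrm P_r\Big(|\Pi_{0,\ell}|\ge y\ell^{1-\gamma},\ \min_{j\le\ell}|R_j|\ge\eta\Big)\ge cy^{-\theta}\qquad(y\ge2,\ \ell\ge C\log y).$$

**Proof.** Take a short compact interval $I\subset(0,\infty)$ around $r_0$, and $\ell_0$ such that $f^{*\ell_0}(r'-r)\ge c$ on $I\times I$.

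By [F1] and (4), the series $\sum_\ell s^{-\ell}\int_IK_\theta^\ell1_I$ tends to infinity as $s\downarrow\operatorname{spr}(T_\theta)>1$. Its coefficients are therefore unbounded. Since $K_\theta^{\ell_0}(r,r')\ge f^{*\ell_0}(r'-r)$, there is $m$ with $K_\theta^m1_I\ge4$ on $I$.

The quantity
$$E_r\Big[M_m^\theta;\ R_m\in I,\ \min_{j\le m}|R_j|\ge\eta\Big]$$
is continuous in $(r,f,\gamma)$, and increases to $K_\theta^m1_I(r)$ as $\eta\downarrow0$. By compactness, for some $\eta$ it is at least $2$ for all $r\in I$ and all nearby $(f,\gamma)$.

Define
$$V_i=M_{im}^\theta\,I\Big\{R_m,R_{2m},\dots,R_{im}\in I,\ \min_{j\le im}|R_j|\ge\eta\Big\}.$$
Then $2^{-i}V_i$ is a submartingale, $V_0=1$, and $V_{i+1}\le CV_i$. Let $\sigma$ be the first $i$ with $V_i\ge y^\theta$, and let $J=\lceil\theta\log_2y\rceil+1$. Optional stopping at $\sigma\wedge J$ gives
$$1\le Cy^\theta P(\sigma\le J)+1/2.$$

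After time $\sigma m$, the walk gains at least $cj$ in its next $j$ steps, for every $j$, with probability at least $c$. This follows from Hoeffding's inequality after forcing a bounded number of initial steps to exceed half the mean. On that event, the conditional variance of $\log(M_\ell/M_{\sigma m})$ given the weights is bounded. So $M_\ell\ge cM_{\sigma m}$ with conditional probability at least $1/2$. Also $R_\ell\ge c\ell$ when $\ell\ge2Jm$. Now use (3) and replace $y$ by a constant multiple of itself. ∎

**Proof of Theorem 4.2.** List the observations in decreasing order. Their marks $(W_j,d_j)$ remain iid, and $\hat S_n(\max_iY_i-)=\prod_{j=2}^n(R_{j-1}/R_j)^{d_j}$ with $R_0=0$. Since $R_n/n\to1$, the limit is $Z=|W_1|^\gamma M_\infty$, with the walk defining $M_\infty$ started at $W_1$.

We have $|m_\theta|\le m_{\Re\theta}$. So $\psi_\theta$ and $\phi_\theta$ are analytic on $0<\Re\theta<1$, and (6) remains valid for $0<\Re\theta<\kappa$. With $\chi_\theta(r)=f(r)e^{-\beta r}|r|^{\theta/2}$,
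$$EZ^\theta=\int f(r)|r|^{\theta\gamma}\psi_\theta(r)\,dr+\int\chi_\theta\,(1-T_\theta)^{-1}T_\theta\phi_\theta.\tag{7}$$

By [F1], $1$ is an isolated simple eigenvalue of $T_\kappa$, with eigenfunctions $u,v>0$. It continues to an analytic eigenvalue $\nu(\theta)$ (Kato, 1976, Chapter VII). For real $\theta$ near $\kappa$, $\nu(\theta)=\operatorname{spr}(T_\theta)$, since the latter is continuous and lies in the spectrum. Thus $\nu'(\kappa)>0$. The functions $\chi_\kappa$ and $\phi_\kappa$ are nonnegative and nonzero. Hence (7) has a simple pole $c_1/(\kappa-\theta)$ with $c_1>0$.

There is no other singularity on $\Re\theta=\kappa$. For $t\ne0$, we have $|T_{\kappa+it}(r,r')|<T_\kappa(r,r')$ at almost every point where the right side is positive. A nonzero solution of $T_{\kappa+it}w=w$ would therefore give
$$\langle v,|w|\rangle<\langle v,T_\kappa|w|\rangle=\langle v,|w|\rangle,$$
which is impossible. By the Fredholm alternative, $1-T_{\kappa+it}$ is invertible.

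Apply [F2] to $\mathcal A(x)=E[Z^{\kappa+1};1<Z\le e^x]$, whose transform is $E[Z^{\kappa+1-s};Z>1]$. We obtain $E[Z^{\kappa+1};Z\le y]\sim c_1y$. Integration by parts gives $P(Z>y)\sim(c_1/\kappa)y^{-\kappa}$. ∎

We now turn to the regression problem, under [A1]–[A5].

**Lemma 6.3** *For polynomials $P$ of degree at most $k$ near $P_0$, the variable $P(U)$ has a density $f_P\in\mathcal F$. As $P\to P_0$, $f_P\to f_0$ in every $L^q$, $q<\infty$. Also $P_0(0)>0$.*

**Proof.** Take a smooth compactly supported density $\zeta$ that is positive on $[-1,1]^p$ and whose support contains no further critical points of $P_0$. Stationary phase gives
$$\Big|\int e^{itP}\zeta\Big|\le C(1+|t|)^{-p/2},$$
uniformly in $P$ near $P_0$. As $p\ge2$, the Hausdorff–Young inequality bounds the density of $P$ under $\zeta$, and hence $f_P$, in every $L^q$ with $2\le q<\infty$.

Outside a set of arbitrarily small measure, the cube is a finite union of boxes on each of which one partial derivative of $P_0$ is bounded away from zero. Changing variables on these boxes gives convergence in $L^1$. Interpolation gives convergence in $L^q$.

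Finally, $EP_0(U)=1$ and $EP_0(U)U_1^2=0$, so $P_0$ takes negative values. The number $P_0(0)$ is a diagonal entry of a positive definite matrix. ∎

For a large constant $A$, define $t_n(x)$ by $H(t_n(x)|x)=A\log n/N$. Then $t_n(x)\asymp\log n$. Call $i$ a *tail index* if $Y_i>t_n(X_i)$, and a *bulk index* otherwise. By [A2] and [A3], uniformly for $t\le C\log n$ and $|x'-x|\le Ch$,
$$\frac{H(t|x')}{H(t|x)}=1+O(h\log n),\qquad S(t|x)=n^{o(1)}H(t|x)^{\gamma(x)}.\tag{8}$$
Put $v(t|x)=\{\log n/(NH(t|x))\}^{1/2}$ and $n_x(t)=\#\{j\in\mathcal W(x):Y_j\ge t\}$.

**Lemma 6.4** *Let $A$ be sufficiently large. With probability tending to one, the following hold for all design points $x$ within distance $h$ of $D$ and all $t\le t_n(x)$: $n_x(t)\asymp NH(t|x)$, $\hat G(t|x)>0$, and*
$$\Big|\log\frac{\hat G(t|x)}{G(t|x)}\Big|\le C\{v(t|x)+h^{k+1}(\log n)^{k+2}\}.$$

**Proof.** Bernstein's inequality gives $n_x\asymp N$ and $P_x\to P_0$ uniformly in probability. Condition on such a design, so that $|B_j|\le C/N$, and suppress $x$. Put
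$$\hat H(t)=\sum_jB_jI\{Y_j\ge t\},\qquad \hat D(t)=\sum_jB_jI\{Y_j\ge t\}\{\mu(t|X_j)-\mu(t|x)\}.$$
The weights reproduce polynomials of degree $k$. Hence $|E\hat D(t)|\le CH(t)(h\log n)^{k+1}$.

Apply Bernstein's inequality on a time grid of mesh $n^{-8}$. With probability tending to one, no grid cell contains two observations. We obtain, simultaneously for all $x$ and $t\le t_n(x)$,
$$n_x(t)\le CNH(t),\qquad |\hat H(t)-H(t)|\le CH(t)\{v(t)+h\log n\},$$
$$|\hat D(t)|\le CH(t)\{v(t)+(h\log n)^{k+1}\}.$$
Here $C$ does not depend on $A\ge1$, and $v\le A^{-1/2}$. So $\hat H\ge H/2$ for large $A$, which also gives $n_x(t)\ge cNH(t)$.

Let $\mathcal M_j$ be the compensated counting process of the $j$th censoring time, and put $\hat\Lambda(t)=\sum_{Y_j\le t}(1-d_j)B_j/\hat H(Y_j)$. Then
$$\hat\Lambda(t)+\log G(t)=\int_0^t\frac{\sum_jB_j\,d\mathcal M_j}{\hat H}+\int_0^t\frac{\hat D}{\hat H}\,ds.$$
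In the first integral, insert the predictable indicator that $\hat H\ge H/2$ and $n_x(s)\le CNH(s)$. Up to time $t$, its jumps and predictable variation are then at most $C/(NH(t))$. Applying [F3] at integer times and at $t_n$ bounds it by $Cv(t)$. Since $v$ grows exponentially, the second integral is at most $C\{v(t)+h^{k+1}(\log n)^{k+2}\}$.

The jumps of $\hat\Lambda$ are at most $1/2$ in absolute value. Summing over unit time intervals shows that their squares total at most $C/(NH(t))$. Taking logarithms in the product completes the proof. ∎

Split (1) as $L_j=L_j^0+L_j^1$, the sums over bulk and tail indices. Write $z_i=z(U_i(X_j))$, and let sums over $i$ run as in (1). Define
$$\omega_i^\circ=\frac{d_iI\{Y_i\le t_n(X_i)\}}{G(Y_i|X_i)},\qquad \Psi_j(\mathbf c)=\frac1N\sum_iz_i\{F(\mathbf c^\top z_i|X_i)-F(\mathbf c(X_j)^\top z_i|X_i)\}.$$

**Lemma 6.5** *There is $c_0>0$ such that, for every $\varepsilon>0$, the following hold with probability tending to one for all $X_j\in D$.*

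*(a) $N^{-1}\sum_{i\ \mathrm{bulk}}|\omega_i-\omega_i^\circ|\le n^\varepsilon e_n$.*

*(b) $L_j^0$ is convex. For $|\mathbf c|\le c_0\log n$, each of its subgradients at $\mathbf c$ is within $n^\varepsilon e_n$ of $\Psi_j(\mathbf c)$.*

*(c) Statement (b) also holds for the whole criterion of the stopped estimator.*

**Proof.** Condition on the design. By (8),
$$\omega_i^\circ\le N^{1-\gamma_*+o(1)},\qquad E(\omega_i^\circ)^2=\int_0^{t_n}\frac{\lambda S^2}{H}\,dt\le n^{o(1)}\max(1,N^{1-2\gamma_*}).$$
For bounded functions $\varphi_i$, Bernstein's inequality therefore gives
$$\frac1N\Big|\sum_i\Big\{\omega_i^\circ\varphi_i(Y_i)-\int_0^{t_n(X_i)}\varphi_i\,dF(\cdot|X_i)\Big\}\Big|\le n^{o(1)}e_n,\tag{9}$$
simultaneously for any polynomial number of choices.

By (8), $\int_0^{t_n}v\,dF\le n^{o(1)}e_n$. Taking $\varphi_i=1$ and $\varphi_i=\min\{1,v(\cdot|X_i)\}$ in (9), and using Lemma 6.4, proves (a).

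Bulk weights are nonnegative, so $L_j^0$ is convex. Choose $c_0$ such that $|\mathbf c^\top z_i|+1<t_n(X_i)$ throughout the ball. Apply (9), on a grid of mesh $1/n$ in $\mathbf c$, to $z_i(I\{t\le\mathbf c^\top z_i\}-\tau)$ and to $I\{|t-\mathbf c^\top z_i|\le C/n\}$. The second family controls points between grid values and all choices of subgradient. Finally,
$$S(t_n(X_i)|X_i)\le n^{o(1)}e_n,\qquad F(\mathbf c(X_j)^\top z_i|X_i)=\tau+O(h^{k+1}).$$
Together with (a), these prove (b).

By Lemma 6.4, stopping removes every tail index. Any bulk index that it removes has $v(Y_i|X_i)\ge c(\log n)^{-1/2}$. The bound just obtained for $\sum_i\omega_i^\circ v(Y_i|X_i)$ shows that these indices carry total weight at most $Nn^{o(1)}e_n$. This proves (c). ∎

**Lemma 6.6** *Let $\varepsilon>0$, and let $A$ be sufficiently large.*

*(a) With probability tending to one, the sum of $|\omega_i|$ over all tail indices with $X_i$ within distance $h$ of $D$ is at most $Nn^{\xi+\varepsilon}$.*

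*(b) There are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable set $\mathcal I$ of tail indices, with covariates in $D$ more than $2h$ apart, having the following properties.*

- *All $X_j$, $Y_j$ and $\hat G(Y_j-|X_j)$, and all $d_j$ with $j\notin\mathcal I$, are $\mathcal G$-measurable.*
- *Given $\mathcal G$, the $d_i$, $i\in\mathcal I$, are independent with success probabilities in $[c,1-c]$.*
- *The number of $i\in\mathcal I$ with $|\hat G(Y_i-|X_i)|^{-1}\ge Nn^{\xi-\varepsilon}$ tends to infinity in probability.*

**Proof.** *Step 1: reduction to the walk.* Fix a tail index $i$, and put $x=X_i$. Call another member of $\mathcal W(x)$ *high* if its response exceeds $t_n(x)$, and *low* otherwise. Suppose there are $\ell$ high members, of which $j$ lie above $Y_i$.

List the high members in decreasing order. Form the walk started at $P_x(0)$ with steps $P_x(U_l(x))$, and let $\Pi^{(i)}$ be its product $\Pi_{j,\ell}$. By definition, $1/\hat G(Y_i-|x)=\Pi^{(i)}/\hat G(t_n(x)|x)$. On the event of Lemma 6.4, (8) therefore gives
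$$|\hat G(Y_i-|x)|^{-1}=N^{1-\gamma(x)+o(1)}|\Pi^{(i)}|.\tag{10}$$

Condition on $(X_i,Y_i)$, on the sets of high and low members, and on the responses of the high members. Call this information *typical* if $n_x\asymp N$, $\ell\le C\log n$, and those responses are at most $C\log n$. With probability tending to one, it is typical for all tail indices under consideration.

The members remain conditionally independent. Given typical information, [A1], [A3] and (8) imply two facts.

- The positions $U_l(x)$ of the low members have density $1+o(1)$ relative to the uniform law.
- The pairs $(U_l(x),d_l)$ of the high members have density $1+o(1)$ relative to the product of the uniform and Bernoulli$(\gamma(x))$ laws.

Since $\ell\le C\log n$, replacing the joint law of the high members by this product law changes nonnegative expectations by a factor $n^{o(1)}$.

*Step 2: separating $P_x$ from the high members.* The polynomial $P_x$ is a smooth function of $\Sigma/n_x$. Here $\Sigma\in\mathbb R^m$ is the sum, over the window, of all monomials in $U_l(x)$ of degrees $1$ to $2k$. Let $\Sigma'$ be the contribution of the low members, and $\bar\Sigma$ its conditional mean.

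A nonconstant polynomial has a nonzero gradient somewhere. So the map sending $m$ positions to the sum of their monomial vectors has rank $m$ at some interior point. The contribution of $m$ low members therefore dominates a fixed multiple of the uniform law on a small cube.

Group the low members into blocks of size $m$. Except with probability $e^{-cN}$, at least $cN$ blocks come from this uniform component. Apart from that exceptional mass, $\Sigma'$ has density at most $CN^{-m/2}$. By Hoeffding's inequality, $|\Sigma'-\bar\Sigma|\le\sqrt N\log n$ except with probability $o(n^{-3})$.

Let $\Phi\in[0,1]$ be any function of the high members and $\Sigma$. Changing variables from $\Sigma'$ to $\Sigma$ gives
$$E\,\Phi(\text{high},\Sigma)\le n^{-3}+C(\log n)^m\sup_{|s-\bar\Sigma|\le2\sqrt N\log n}E\,\Phi(\text{high},s).\tag{11}$$
Every $s$ in this range corresponds to a polynomial within $o(1)$ of $P_0$.

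*Step 3: proof of (a).* Fix $x_0\in D$ and $\theta<\kappa(x_0)$. By (11) and Lemmas 6.1 and 6.3, for $x$ in a small ball around $x_0$ and typical information,
$$E\min(1,|\Pi^{(i)}|/y)\le n^{-3}+n^{o(1)}y^{-\theta}.$$
The expected number of tail indices in the ball is $O(h^{-p}\log n)$, and $\min(1,\cdot)$ is subadditive. Markov's inequality gives $\sum_i|\Pi^{(i)}|\le n^{\varepsilon/2}h^{-p/\theta}$ over these indices, with probability tending to one.

Take $\theta$ close to $\kappa(x_0)$, shrink the ball, and apply (10). Finitely many such balls cover a neighbourhood of $D$, which proves (a).

*Step 4: producing large weights.* Choose $x_0$ nearly attaining the supremum defining $\xi$, and $\theta\in(\kappa(x_0),1)$ close to $\kappa(x_0)$. Place at least $ch^{-p}$ disjoint cubes of side $10h$ in $D$, within a small ball around $x_0$.

Call $i$ a *leader* if the following three conditions hold.

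- $X_i$ is within $h/2$ of the centre of one of these cubes.
- $1/(2N)\le H(Y_i|X_i)\le1/N$.
- $Y_i$ is the largest response in $\mathcal W(X_i)$.

Each cube has at most one leader.

Condition on which observations fall in each cube. With probability tending to one, all the counts are of order $N$. The cubes are then independent. A given member of a cube is a leader with probability at least $c/N$. This remains true if we also require typical information and $\ell\ge cA\log n$, where $c$ does not depend on $A$.

Condition further on the low members. The polynomial $P'$ computed from them alone is within $o(1)$ of $P_0$, with probability tending to one. Also $|P_x-P'|\le C\log n/N$ on $[-1,1]^p$.

Put $y=h^{-p/\theta}n^{-\varepsilon/2}$, reducing $\varepsilon$ if necessary so that $y\to\infty$. For large $A$, Lemma 6.2 applies to the walk formed from $P'$, at level $2y$. On the event in that lemma, all partial sums have absolute value at least $\eta$. Replacing $P'$ by $P_x$ then changes the product by a factor $1+O((\log n)^3/N)$.

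Thus each cube has a leader with $|\Pi^{(i)}|\ge y$ with probability at least $n^{-o(1)}y^{-\theta}$. Since $h^{-p}y^{-\theta}=n^{\varepsilon\theta/2}$, the number of such cubes tends to infinity in probability. By (10), these leaders have $|\hat G(Y_i-|X_i)|^{-1}\ge Nn^{\xi-\varepsilon}$.

*Step 5: the leaders' indicators.* Let $\mathcal I$ be the set of leaders. Let $\mathcal G$ be generated by all covariates, all responses, and the indicators of the non-leaders.

The value $\hat G(Y_j-|X_j)$ involves $d_i$ only if $i\in\mathcal W(X_j)$ and $Y_i<Y_j$. This is impossible for a leader, because it would place a larger response in $\mathcal W(X_i)$. So these values are $\mathcal G$-measurable. The set $\mathcal I$ is determined by the covariates and responses, and the conditional law of the remaining indicators follows from [A2]. ∎

**Proof of Theorem 4.3.** The local Gram matrices are uniformly positive definite with probability tending to one. The density of $Y^*$ is bounded, and is bounded below near $Q$. So for some $\rho_0>0$,
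$$|\Psi_j(\mathbf c)|\le C\min(1,|\mathbf c-\mathbf c(X_j)|),\qquad u^\top\Psi_j(\mathbf c(X_j)+\rho u)\ge c\rho\tag{12}$$
whenever $|u|=1$ and $0\le\rho\le\rho_0$. Note also that $N^{-\gamma_*}\le n^{\xi-ap}$.

For (i), take $\varepsilon$ small. By Lemma 6.6(a), $L_j^1$ is Lipschitz with constant $Cn^{\xi+\varepsilon}$. Put $\rho_1=C_1n^\varepsilon(e_n+n^\xi)$, which tends to zero.

For large $C_1$, Lemma 6.5(b) and (12) show that the slope of $L_j^0$ along any ray from $\mathbf c(X_j)$ exceeds that Lipschitz constant at distance $\rho_1$. By convexity, it does so at all greater distances. Hence $L_j$ has a minimizer, and every minimizer is within $\rho_1$ of $\mathbf c(X_j)$. The same argument with Lemma 6.5(c), and no tail term, proves (iii).

For (ii), consider each $i\in\mathcal I$ with $|\hat G(Y_i-|X_i)|^{-1}\ge Nn^{\xi-\varepsilon}$. Choose another design point $X_j\in D$ within distance $h$ of $X_i$. Such points exist with probability tending to one. Let $\Omega_j$ be $N^{-1}$ times the sum of the tail weights in (1). Then
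$$\Omega_j=\Omega_j'+\frac{d_i}{N\hat G(Y_i-|X_i)},$$
where $\Omega_j'$ is $\mathcal G$-measurable. At least one value of $d_i$ makes $|\Omega_j|\ge n^{\xi-\varepsilon}/2$. By conditional independence, this inequality holds for some $j$ with probability tending to one.

Suppose that $L_j$ has a minimizer $\hat{\mathbf c}$ with $|\hat{\mathbf c}|<c_0\log n$. Every tail observation lies strictly above the fit. So $L_j^1$ is linear near $\hat{\mathbf c}$, with derivative $-\tau\Omega_j$ in the intercept. The first-order condition, Lemma 6.5(b) and (12) give
$$\tau n^{\xi-\varepsilon}/2\le C\min(1,|\hat{\mathbf c}-\mathbf c(X_j)|)+n^\varepsilon e_n.$$
Under the hypothesis of (ii), the last term is negligible for small $\varepsilon$. Thus $\Delta_n\ge cn^{\xi-\varepsilon}$. If there is no minimizer in the ball, then $\Delta_n\ge(c_0/2)\log n$. Since $\varepsilon$ is arbitrary, (ii) follows. ∎

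**Proof of Theorem 5.1.** The law of large numbers and dominated convergence give $n^{-1}\sum_{X_i\in D}(\omega_i^\circ-1)\to0$ in probability. With probability tending to one, the indices with $X_i\in D$ are covered by $O(h^{-p})$ of the index sets in (1). Lemma 6.5(a) then shows that replacing $\omega_i^\circ$ by the bulk weights changes this average by $o_p(1)$. By Lemma 6.6(a), the tail indices contribute at most $n^{\xi-ap+\varepsilon}$. This proves convergence when $\xi<ap$.

Given $\mathcal G$, $\Theta_n$ is a constant plus a sum of independent two-valued variables. By Lemma 6.6(b), a number of them tending to infinity have gaps at least $n^{\xi-ap-\varepsilon}$. When $\xi>ap$, [F4] gives divergence. ∎

**Proof of Theorem 5.2.** List the first $n$ observations in decreasing order as $Y_{(1)}>\dots>Y_{(n)}$, with their marks, and take $R_0=0$. The mass of $\hat F_n$ at $Y_{(j)}$ is
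$$d_jW_j\Pi_{j,n}/R_n.\tag{13}$$

*Step 1: regular ranks.* Call a rank $\ell$ *regular* if it exceeds a large constant and each of
$$\sum_{i\le\ell}(W_i-1),\qquad\sum_{i\le\ell}(d_i-\gamma),\qquad\sum_{i\le\ell}(d_iW_i-\gamma)$$
has absolute value at most $\ell^{3/4}$. By Hoeffding's inequality, $\ell$ is irregular with probability at most $Ce^{-c\sqrt\ell}$. In particular, the rank $n$ is almost surely regular for all large $n$.

If the ranks $j+1,\dots,n$ are regular, then $\log(R_i/R_{i-1})=W_i/i+O(i^{-5/4})$ for $i>j$. Summation by parts gives
$$\Pi_{j,n}\asymp(n/j)^{1-\gamma}.\tag{14}$$
The same relation holds with unit weights.

*Step 2: a summability bound.* Let $\varphi\in\mathcal L_q$ with $q>1/\kappa-1$. Choose $\theta<\kappa$ with $q>1/\theta-1$, and put $\Lambda=-\log S$. Splitting according to whether $|\varphi|>e^{\Lambda/2}$ shows that $\int|\varphi|(1+\Lambda)^qdF<\infty$. Since $dF=S\,d\Lambda$, Hölder's inequality gives
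$$\int(|\varphi|S)^\theta d\Lambda\le\Big\{\int|\varphi|(1+\Lambda)^qdF\Big\}^\theta\Big\{\int(1+\Lambda)^{-q\theta/(1-\theta)}d\Lambda\Big\}^{1-\theta}<\infty.$$

Define
$$V_{n,\ell}=I\{\ell\text{ is irregular}\}\sum_{j\le\ell}|\varphi(Y_{(j)})\Pi_{j,\ell}|.$$
The ordered responses are independent of their marks. Lemma 6.1, at an exponent between $\theta$ and $\kappa$, and Hölder's inequality yield
$$EV_{n,\ell}^\theta\le C\ell e^{-c\sqrt\ell}\,n\int|\varphi|^\theta P\{\mathrm{Bin}(n-1,H)<\ell\}\,(-dH).$$
The binomial probability is at most $Ce^{-cnH/\ell}$.

Let $E_{n,\ell}$ be the event that the $n$th observation is among the largest $\ell$. It has probability $\ell/n$ and is independent of $V_{n,\ell}$. Summing first over $n$,
$$\sum_\ell\sum_{n\ge\ell}E\big[I_{E_{n,\ell}}(n^{-\gamma}V_{n,\ell})^\theta\big]\le C\sum_\ell\ell^3e^{-c\sqrt\ell}\int(|\varphi|S)^\theta d\Lambda<\infty.$$
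For fixed $\ell$, $V_{n,\ell}$ changes with $n$ only when $E_{n,\ell}$ occurs. Kronecker's lemma therefore gives $\sup_{\ell\le n}n^{-\gamma}V_{n,\ell}\to0$ almost surely.

*Step 3: proof of (i).* Let $\ell$ be the last irregular rank. By (13) and (14), the ranks below $\ell$ contribute at most $Cn^{-\gamma}V_{n,\ell}$ to $\int|\varphi|\,|d\hat F_n|$. The other masses are at most $C$ times the ordinary Kaplan–Meier masses. The theorem of Stute and Wang (1993), that ordinary Kaplan–Meier integrals of integrable functions converge almost surely, now gives
$$\limsup_n\int|\varphi|\,|d\hat F_n|\le C\int|\varphi|\,dF,$$
with $C$ independent of $\varphi$. Apply this bound to $\varphi I_{(t_0,\infty)}$, where $H(t_0)>0$.

For $Y_{(j)}\le t_0$, the weighted Glivenko–Cantelli theorem and continuity of the product integral give $\Pi_{j,n}G(Y_{(j)})\to1$ uniformly, almost surely. The ordinary strong law applied to (13) then handles $\varphi I_{(-\infty,t_0]}$. Letting $H(t_0)\downarrow0$ proves (i).

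*Step 4: proof of (ii).* Choose $\theta\in(\kappa,1)$ and $s$ with $1+q<s<1/\theta$. The function $\varphi=S^{-1}(1+\Lambda)^{-s}$ belongs to $\mathcal L_q$. Put
$$n_j=\lceil\exp(j^{1+\varepsilon})\rceil,\qquad y_j=j^{s(1+\varepsilon)+\varepsilon},$$
with $\varepsilon>0$ so small that $\sum_jy_j^{-\theta}=\infty$. Call the observations with indices in $(n_{j-1},n_j]$ the $j$th block.

Let $E_j$ be the following event for that block alone, listed in decreasing order:

- its largest response satisfies $1/(2n_j)\le H(Y)\le1/n_j$;
- the weight of that response lies in a fixed small interval around a positive point of the support of $f$;
- $|\Pi_{1,j}|\ge y_j(j-1)^{1-\gamma}$.

Lemma 6.2 gives $P(E_j)\ge cy_j^{-\theta}$. The event $E_j$ does not involve the indicator of the block's largest response.

Let $E_j'$ be the event that $E_j$ occurs and that this indicator takes a value maximizing $|\int\varphi\,d\hat F_{n_j}|$, all other data being fixed. Given the earlier blocks, $E_j'$ has probability at least $cy_j^{-\theta}$. By the conditional Borel–Cantelli lemma, it occurs infinitely often.

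Almost surely, for all large $j$, the $j$ largest of the first $n_j$ responses lie in the $j$th block, and all ranks from $j$ to $n_j$ are regular. Indeed, the failure probabilities are at most $jn_{j-1}/n_j+Ce^{-c\sqrt j}$, which is summable.

For such $j$, changing the top indicator changes only the top mass in (13). On $E_j$, (14) shows that the resulting change in the integral has absolute value at least
$$c\,n_j^\gamma(\log n_j)^{-s}\,y_j\,n_j^{-\gamma}\ge cj^\varepsilon.$$
On $E_j'$, the integral itself is at least half this large in absolute value. This proves (ii). ∎
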